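\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\A}{\mathscr{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\dhat}{\hat d}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\logit}{logit}

\title{On the gap between fixed-time and all-time errors\\ of the pursuit learning algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical convergence proofs for pursuit learning treat the probability of misranking the best action at time $t$ as if it were the probability of misranking it at any time from $t$ onward. Martin and Tilak pointed out that this step is unjustified, and avoided it by using the tuning parameters $\lambda_t=1-\theta^{1/t}$. We ask how wrong the step is, and find a phase transition at $\theta=e^{-1/2}$. Above this value, the ratio of the two probabilities tends to an explicit constant between 1 and 2. Below it, the ratio tends to 1 if the two largest reward probabilities sum to less than one, and diverges like an explicit power of $t$ if they sum to more than one.
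\end{abstract}

\section{Introduction}

A learning automaton repeatedly chooses among finitely many actions in order to discover which is rewarded most often. Pursuit learning does this by estimating each reward probability and moving its sampling distribution a small step towards the \emph{leader}, the action with the largest estimate. Convergence is easy to prove once the best action is known to lead from some time onward.

\citet{mt} noticed that several published proofs establish much less than this. The proofs show that the best action probably leads at each fixed late time, and then proceed as though it probably leads at all late times at once. Martin and Tilak explained why the inference is invalid for general sequences of events, and gave a different proof. That leaves a natural question. For the particular events generated by pursuit learning, is the inference true, true up to a constant factor, or badly false?

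We show that all three occur within the family of tuning sequences that Martin and Tilak proposed. The outcome depends on which side of $e^{-1/2}$ their parameter $\theta$ lies and, on one side, on whether the two best reward probabilities sum to more than one. The two error probabilities have the same logarithmic asymptotics in every case, so the distinction cannot be seen in error exponents. Section~\ref{S:pl} formulates the question, and Section~\ref{S:analysis} states and proves the answer.

\section{Pursuit learning algorithm}
\label{S:pl}

\subsection{Notation and statement of the algorithm}

There are $r\ge2$ actions, with reward probabilities
\[ 1>d_1>d_2>d_3\ge\cdots\ge d_r>0. \]
Statements about actions $k\ge3$ are void when $r=2$. The successive rewards of action $k$ are read from an independent Bernoulli($d_k$) sequence, called its \emph{tape}. Let $N_k(t)$ and $S_k(t)$ count its plays and rewards in iterations $1,\dots,t$, and put $\dhat_k(t)=S_k(t)/N_k(t)$. While $N_k(t)=0$ we use an initial estimate, the proportion of rewards in a fixed number of preliminary plays.

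Start from $\pi_k(0)=1/r$. At iteration $t$, draw an action from $\pi(t-1)$, observe its reward, and find the leader $m(t)=\arg\max_k\dhat_k(t)$, with ties broken by a fixed ordering of the actions. Then set
\[ \pi_k(t)=(1-\lambda_t)\pi_k(t-1)+\lambda_t1\{m(t)=k\},\qquad \lambda_t=1-\theta^{1/t}. \]
As in \citet{mt}, $\theta\in(e^{-1},1)$. Write
\[ c=-\ln\theta\in(0,1),\qquad \omega_t=\frac1r\prod_{s=1}^t(1-\lambda_s)\asymp t^{-c},\qquad \Omega_t=\sum_{s=0}^{t-1}\omega_s\asymp t^{1-c}. \]
Solving the recursion gives
\begin{equation}
\label{eq:pi}
\pi_k(t)=\omega_t+\omega_t\sum_{s=1}^t\frac{\lambda_s}{\omega_s}1\{m(s)=k\}.
\end{equation}
Thus $\pi_k(t)/\omega_t$ is nondecreasing and at least 1. Also, $\pi_k$ changes by $O(1/t)$ at iteration $t$.

\subsection{Two error probabilities}

An \emph{error} occurs at time $s$ if $m(s)\ne1$. The fixed-time and all-time error probabilities are
\[ p(t)=\prob\{m(t)\ne1\},\qquad q(t)=\prob\{m(s)\ne1\text{ for some }s\ge t\}. \]
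Clearly $p(t)\le q(t)$. The step criticized by \citet{mt} is the implication
\begin{equation}
\label{eq:step}
p(t)<\delta\ \text{ for all }t\ge T\quad\Longrightarrow\quad q(T)<\delta.
\end{equation}
We measure its failure by the ratio $q(t)/p(t)$.

\subsection{Existing results}

The implication \eqref{eq:step} is implicit in \citet{rs}. \citet{mt} replace it by the bound $q(T)\le\sum_{t\ge T}p(t)$ and a moment generating function estimate. Later, \citet{z14,z16} proved $\eps$-optimality for absorbing and discretized variants by other methods, and \citet{z20} gave finite-time bounds for the discretized variant. These are one-sided bounds and do not determine $q/p$. Large deviation results for adaptive sampling, such as those of \citet{wtp}, concern exponential rates. We know of no earlier determination of this ratio for pursuit learning.

The closest result concerns a single sample mean. \citet{siegmund} found the exact asymptotics of the probability that it exceeds a fixed level at some time after $t$; see also \citet{fill}. The constant $\Gamma$ below is of the kind that arises there. In our problem both the level and the sample sizes are random, and the sampling reacts to each crossing. That reaction causes the phase transition.

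\section{A comparison of the two error probabilities}
\label{S:analysis}

\subsection{Two random-walk results}

Let $(a,b)=(d_1,d_2)$ if $d_1+d_2\le1$, and $(a,b)=(1-d_2,1-d_1)$ otherwise. Let $V_k$ be a random walk from 0 whose steps are distributed as $\zeta=\xi-b$, with $\xi\sim\text{Bernoulli}(a)$. With $\logit x=\ln\{x/(1-x)\}$, define
\[ \tau=\logit d_1-\logit d_2,\qquad M=-\min_{k\ge0}V_k,\qquad \Gamma=\E e^{\tau M}. \]
The identity of \citet{spitzer} gives the computable form $\ln\Gamma=\sum_{k\ge1}k^{-1}\E(e^{-\tau V_k}-1)^+$.

\begin{lemma}
\label{lem:gamma}
We have $\E e^{-2\tau\zeta}<1$ and $1<\Gamma<2$. For fixed $d_2$, $\Gamma\to2$ as $d_1\downarrow d_2$.
\end{lemma}

The next result is a standard ballot estimate; compare \citet{abr}. Both lemmas are proved in Appendix~\ref{S:walks}.

\begin{lemma}
\label{lem:ballot}
Let $U_k$ be a random walk from 0 with steps $\xi-z$, or with steps $z-\xi$, where $\xi\sim\text{\rm Bernoulli}(d)$ and $0<d<1$. There is $C=C(d)$ such that, if $y\ge1$ and $|z-d|\sqrt h\le1/C$, then
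\[ \prob\Bigl\{\max_{k\le h}U_k\le y\Bigr\}\le\frac{Cy}{h^{1/2}},\qquad \prob\Bigl\{\max_{k\le h}U_k\le y,\ U_h\ge-y\Bigr\}\le\frac{Cy^3}{h^{3/2}}. \]
\end{lemma}

\subsection{Main results}

Write $f\lesssim g$ if $f\le g\,(\ln t)^C$ for some constant $C$ and all large $t$.

\begin{theorem}
\label{thm:main}
As $t\to\infty$, the following hold.
\begin{enumerate}
\item[\rm(a)] If $e^{-1/2}<\theta<1$, then $q(t)/p(t)\to\Gamma$.
\item[\rm(b)] If $e^{-1}<\theta<e^{-1/2}$ and $d_1+d_2<1$, then $q(t)/p(t)\to1$. More precisely, $q(t)/p(t)-1\lesssim t^{1/2-c}$.
\item[\rm(c)] If $e^{-1}<\theta<e^{-1/2}$ and $d_1+d_2>1$, then $t^{c-1/2}\lesssim q(t)/p(t)\lesssim t^{c-1/2}$. The same bounds hold with $\sup_{s\ge t}p(s)$ in place of $p(t)$.
\end{enumerate}
If $e^{-1}<\theta<e^{-1/2}$ and $d_1+d_2=1$, then $q(t)/p(t)\lesssim1$.
\end{theorem}

Together with Lemma~\ref{lem:gamma}, this decides the status of \eqref{eq:step}.

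\begin{corollary}
In cases {\rm(a)} and {\rm(b)}, \eqref{eq:step} holds for all large $T$ and all $\delta$ if its conclusion is weakened to $q(T)<2\delta$. No factor smaller than 2 works for all reward probabilities in case {\rm(a)}. In case {\rm(c)}, no constant factor works.
\end{corollary}

Here is the idea. A late error typically occurs when one of the two best actions is played almost always, while the other is starved and has an estimate close to its rival's reward probability. The starved action is action 1 if $d_1+d_2<1$ and action 2 if $d_1+d_2>1$. It is played about once in $t^c$ iterations. When it takes the lead, its sampling probability grows by about $1/t$ per iteration, which produces an additional play after about $\sqrt t$ iterations. If $c<1/2$, this reaction is too slow to affect the ratio. If $c>1/2$, a narrow lead of the starved action is resolved in a fraction $t^{1/2-c}$ of the usual waiting time, and a fixed time rarely catches it.

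\subsection{The two ways to make an error}

From now on $t$ is large and $n=t^{1-c}$. The letter $C$ denotes a positive constant, independent of $t$, that may change between occurrences. The history up to time $t$ is $\A_t$. A quantity, or the probability of an event, is \emph{negligible} if it is $O(t^{-k}p(t))$ for every $k$. We use Chernoff bounds also for sampling without replacement \citep{hoeffding}, and for sums of adapted indicators, where a bound on the sum of the conditional probabilities replaces the mean \citep{freedman}.

Let $K(x,d)=x\ln(x/d)+(1-x)\ln\{(1-x)/(1-d)\}$ and $\kappa(x,d)=1-e^{-K(x,d)}$. A \emph{scenario} is an ordering $(i,j)$ of $\{1,2\}$, in which $j$ is to be the starved action. It is \emph{active} if $\kappa(d_i,d_j)$ equals $\kappa^\star=\min\{\kappa(d_2,d_1),\kappa(d_1,d_2)\}$. We have
\[ K(d_2,d_1)-K(d_1,d_2)=\int_{d_2}^{d_1}\frac{2u-d_1-d_2}{u(1-u)}\,du. \]
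Pairing $u$ with $d_1+d_2-u$ shows that $(2,1)$ is active exactly when $d_1+d_2\le1$, and $(1,2)$ exactly when $d_1+d_2\ge1$.

For a scenario, and for $x$ in a small fixed neighborhood of $d_i$, put
\begin{align*}
Z(t)&=N_j(t)\{\dhat_1(t)-\dhat_2(t)\}, & R(t)&=\sum_{s<t}\{\pi_j(s)-\omega_s\},\\
B_t(x)&=\prod_{s<t}\{1-\kappa(x,d_j)\omega_s\}, & G_t(x)&=e^{-tK(x,d_i)}B_t(x).
\end{align*}
The \emph{forced process} is the algorithm with $m(s)$ replaced by $i$ in the update. Its actions are independent of one another and of the tapes. It can be coupled to agree with the algorithm for as long as $i$ really leads.

\begin{lemma}
\label{lem:lower}
In either scenario, $p(t)\ge t^{-C}G_t(x)$, uniformly in $x$.
\end{lemma}

\begin{proof}
Call the tape of $j$ \emph{low for $N$ plays} if its initial estimate is 0 and, when $N\ge1$, its first reward is 0 and the next $N-1$ rewards have sum $\lfloor(N-1)x\rfloor$ and all running means at most $x$. Then $S_j-xN_j\le-x$ after each play, and $S_j-xN_j\ge-2$ after the last. Any finite sequence has a cyclic shift whose running means never exceed its overall mean. With Stirling's formula this gives
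\begin{equation}
\label{eq:low}
\prob\{\text{the tape is low for $N$ plays}\}\ge C^{-1}(N+1)^{-3/2}e^{-NK(x,d_j)}.
\end{equation}

Condition on the actions of the forced process up to a time $u\le t$. Require the tape of $j$ to be low for $N_j(u)$ plays. Require the estimates of $i$ to be at least $x$ throughout, with $S_i(u)=\lceil xN_i(u)\rceil$; by the same argument this has probability at least $C^{-1}t^{-3/2}e^{-tK(x,d_i)}$. Finally require all other estimates to stay below $(d_2+d_3)/2$, which has probability at least $1/C$. Then $i$ leads up to time $u$. Since $\E e^{-N_j(u)K(x,d_j)}=B_u(x)$ in the forced process, the total probability is at least $t^{-C}G_t(x)$.

If $i=2$, take $u=t$. If $i=1$, take $u=t-2l$, and append $l$ unrewarded plays of action 1 and $l$ rewarded plays of action 2. For a large constant $l$ this gives $\dhat_1(t)<x<\dhat_2(t)$, at the cost of another factor $t^{-C}$.
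\end{proof}

For upper bounds we use exponential tilting. Under $\Q_x$, actions 1 and 2 both have reward probability $x$, and each action is drawn after multiplying $\pi_j$ by $e^{-K(x,d_j)}$ and renormalizing. The initial estimates and the update of $\pi$ are unchanged. On $\A_t$,
\begin{equation}
\label{eq:LR}
\frac{d\prob}{d\Q_x}=e^{-N_i(t)K(x,d_i)}\prod_{k=1}^2e^{(\logit d_k-\logit x)\{S_k(t)-xN_k(t)\}}\prod_{s<t}\{1-\kappa(x,d_j)\pi_j(s)\}.
\end{equation}
The last product is at most $B_t(x)e^{-\kappa(x,d_j)R(t)}$. Write $\E_x$ for expectation under $\Q_x$.

Set $g=c^2/7$, $\rho_t=t^{-\min(c,1/2)}\ln t$ and $\Delta_t=t^{1-g}\rho_t^2+\ln t$. Let $\CC_t$ be the event $|\dhat_i(t)-d_i|\le t^{-c/5}$. For a large constant $C_0$, let $\GG_t$ be the event that
\begin{gather*}
|\dhat_i(t)-d_i|\le\rho_t,\qquad \max_{k\ge3}\dhat_k(t)\le(d_2+d_3)/2,\\
N_i(t)\ge t-t^{1-g},\qquad N_j(t)\le C_0n,\qquad \min_kN_k(t)\ge n/C_0.
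\end{gather*}
The events $\GG_t$ of the two scenarios are disjoint, and on either one the leader is 1 or 2. The following lemma is proved in Appendix~\ref{S:structure}.

\begin{lemma}
\label{lem:structure}
In an active scenario, the following hold.
\begin{enumerate}
\item[\rm(a)] The probability that $\CC_t$ holds and $Z(t)\le t^{1-2c}$, but either $\GG_t$ fails or $\pi_i(t)<3/4$, is at most $p(t)e^{-t\rho_t^2/3}$.
\item[\rm(b)] For $y\ge0$ and $A\in\A_t$,
\[ \prob\{\GG_t,\ Z(t)\le y,\ A\}\le p(t)\,e^{C(y+\Delta_t)}\sup_{|x-d_i|\le\rho_t}\E_x\{e^{-R(t)/C};A\}. \]
\item[\rm(c)] For $s\ge t$, $p(s)\le p(t)\exp\{C\Delta_s-(\Omega_s-\Omega_t)/C\}$.
\end{enumerate}
Moreover, outside a negligible event, at every error time $s\ge t$ there is an active scenario for which $\GG_s$ holds and $Z(s)\le0$.
\end{lemma}

\subsection{The case $\theta>e^{-1/2}$}

Here $c<1/2$. Fix an active scenario and put
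\[ \eps=\tfrac1{10}\min(g,\tfrac12-c),\qquad Y=t^{1-2c-8\eps},\qquad v_0=\lceil t^{1-c-9\eps}\rceil,\qquad \eta_t=t^{-c/2}\ln t. \]
Then $\Delta_t=o(v_0t^{-c})$ and $v_0t^{-c}=o(Y)$.

A \emph{cell} is a pair $\chi=(k,y)$ consisting of an action and a reward. Let $\zeta_\chi=y-d_2$ if $k=j=1$, let $\zeta_\chi=d_1-y$ if $k=j=2$, and let $\zeta_\chi=0$ if $k\ne j$. Under $\prob$, the value of $\zeta_\chi$ at a play of $j$ is distributed as $\zeta$. We identify a set of vectors with the event that the vector of cell counts at time $t$ lies in it. The key step is to compare the probabilities of nearby count vectors.

\begin{lemma}
\label{lem:shift}
Let $A$ be a set of count vectors on which $\GG_t$ holds and $Z(t)\le Y$. Let $h$ be an integer vector with sum zero, whose entries are $O(1)$ in the cells of $j$, $O(t^{c/2}\ln t)$ in the cells of $i$, and zero elsewhere. Then, uniformly in $A$ and up to a negligible term,
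\[ \prob(A+h)\ge\{1-o(1)\}\exp\Bigl(\tau\sum_\chi h_\chi\zeta_\chi\Bigr)\prob(A). \]
\end{lemma}

\begin{proof}
We find the cell frequencies in a long final window, and then transfer them to a window so short that the sampling is nearly i.i.d.

Choose powers of two $v_1\asymp t^{1-c-4\eps}$ and $w\asymp t^{c+4\eps}$. Let $P_\chi$ be the cell probabilities for the next iteration given $\A_{t-v_1}$. Let $f_\chi\propto P_\chi e^{-\tau\zeta_\chi}$ be the corresponding probabilities under $\Q_{d_i}$. Then $f_\chi\ge t^{-c}/C$. Put $b_\chi=t^{-\eps}(t^{-c}f_\chi)^{1/2}$. Let $\RR_l$ be the event that $\pi_i(t-v_1)\ge1/2$ and that, in the last $2^{-l}v_1$ iterations, each cell has relative frequency within $(l+1)b_\chi$ of $f_\chi$.

Under $\Q_x$ with $|x-d_i|\le\rho_t$, the conditional probability of $\chi$ throughout the last $v_1$ iterations is $f_\chi+O(v_1/t+\rho_tf_\chi)=f_\chi+o(b_\chi)$. A deviation of $b_\chi$ therefore has probability at most $2\exp(-v_1t^{-c-2\eps}/C)$. Since $Y+\Delta_t=o(v_1t^{-c-2\eps})$, parts (a) and (b) of Lemma~\ref{lem:structure} show that $A\setminus\RR_0$ is negligible.

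Now work under $\prob$, and let $v=2^{-l}v_1\ge w$. Consider any sequence of cells in the last $v$ iterations whose counts satisfy $J_\chi\le2vf_\chi$. Cell probabilities change by $O(v/t)=o(f_\chi)$ within this window. Given $\A_{t-v}$, the sequence therefore has probability
\begin{equation}
\label{eq:exch}
\exp\Bigl\{O(v/t)\sum_\chi J_\chi/f_\chi\Bigr\}\prod_\chi(P'_\chi)^{J_\chi}=e^{O(v^2/t)}\prod_\chi(P'_\chi)^{J_\chi},
\end{equation}
where $P'_\chi$ are the cell probabilities at the start of the window.

The history $\A_{t-v}$ and the counts $J$ determine whether $A\cap\RR_l$ occurs. When it does, \eqref{eq:exch} says that the order of the cells is conditionally uniform up to a factor $e^{Cv^2/t}$. For $v>w$, the bound for sampling without replacement gives
\[ \prob(A\cap\RR_l\setminus\RR_{l+1})\le C\exp\{Cv^2/t-vt^{-c-2\eps}/C\}\,\prob(A)\le e^{-t^\eps}\prob(A). \]
Here we used $v/t\le Ct^{-c-4\eps}$ and $v\ge w$. After $O(\ln t)$ halvings we reach $v=w$, having discarded only $o(\prob(A))$ and a negligible term.

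In this last window $w^2/t\to0$. By \eqref{eq:exch}, the ratio of the conditional probabilities of the counts $J+h$ and $J$ is
\[ \{1+o(1)\}\prod_\chi\frac{J_\chi!\,(P'_\chi)^{h_\chi}}{(J_\chi+h_\chi)!}. \]
Both $J_\chi/(wf_\chi)$ and $P'_\chi/P_\chi$ are $1+O(t^{-\eps}\ln t)$ in the cells of $j$. Both are $1+O(t^{-c/2-\eps}\ln t)$ in the cells of $i$, where $f_\chi\ge1/C$. Also $h_\chi^2/J_\chi\to0$. The ratio is thus asymptotic to $\prod_\chi\{P_\chi/(wf_\chi)\}^{h_\chi}$, which equals $\exp(\tau\sum_\chi h_\chi\zeta_\chi)$ because $h$ has sum zero. Summing over $J$ and averaging over $\A_{t-w}$ completes the proof.
\end{proof}

Define $\nu_t(I)=\prob\{\GG_t,\ Z(t)\in I\}/p(t)$ and $F_t(y)=\nu_t(-\infty,y]$. The shifted sets in Lemma~\ref{lem:shift} lie in $\CC_t\cap\{Z(t)\le t^{1-2c}\}$. By Lemma~\ref{lem:structure}(a), their parts outside $\GG_t$ are negligible. We use three kinds of shift.

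First, changing one reward of $j$ can lower $Z(t)$ by exactly 1. So $F_t(y)\le\{e^\tau+o(1)\}F_t(y-1)+o(1)$, uniformly for $y\le Y$. Since $F_t(-1)\le1$,
\begin{equation}
\label{eq:growth}
F_t(y)\le Ce^{3\tau y/2},\qquad 0\le y\le Y.
\end{equation}

Second, fix $z$ and let $A=\GG_t\cap\{|Z(t)-z|\le\eta_t\}$. Turning one failure of $i$ into a reward moves $Z(t)$ by $N_j/N_i\asymp t^{-c}$, always in the same direction. Doing so $l\lceil Ct^{c/2}\ln t\rceil$ times, for $l=1,\dots,l_0$, gives disjoint sets on which $Z(t)\le z+1$. Each has probability at least $\{1-o(1)\}\prob(A)-o(p(t))$. As $l_0$ is arbitrary, \eqref{eq:growth} yields
\begin{equation}
\label{eq:atom}
\nu_t[z-\eta_t,z+\eta_t]\to0.
\end{equation}

Third, let $z$ be a possible value of $M$. Then $z=\sum_\chi h_\chi\zeta_\chi$ for a fixed $h$ that replaces some plays of $j$ by plays of $i$. The shifts $\pm h$ change $Z(t)$ by $\pm z+O(\rho_t)$, and $\rho_t=o(\eta_t)$. Applying both shifts and \eqref{eq:atom}, we get
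\begin{equation}
\label{eq:profile}
F_t(z)=e^{\tau z}F_t(0)+o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $s\ge t+v_0$ we have $\Omega_s-\Omega_t\ge s^{1-2c-9\eps}/C$. By Lemma~\ref{lem:structure}(c), errors after $t+v_0$ are negligible. At an error time $s\in[t,t+v_0]$ we may assume that $\GG_s$ holds and $Z(s)\le0$.

We may also assume that $N_j(s)-N_j(t)\le Y/2$. Indeed, apply parts (b) and (c) of Lemma~\ref{lem:structure} at time $s$. The event $R(s)>v_0t^{-c}$ is then negligible. On its complement, the conditional $\Q_x$-probabilities of playing $j$ in $(t,s]$ sum to $O(v_0t^{-c})=o(Y)$, so more than $Y/2$ plays have probability at most $e^{-Y/C}$.

In this window a play of $j$ moves $Z$ by at most 1, and a play of $i$ moves it by $O(t^{-c})$. Hence $Z(t)\le Y$. The event $\CC_t$ also holds, so we may assume $\GG_t$. It remains to evaluate, on $\GG_t\cap\{Z(t)\le Y\}$, the conditional probability $\psi_t$ of an error in $[t,t+v_0]$ given $\A_t$.

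Since $v_0=o(n)$, no action $k\ge3$ can lead in this window, and $\dhat_i=d_i+O(\rho_t)$ throughout. A play of $j$ changes $Z$ by $\zeta_\chi+O(\rho_t)$. A play of $i$ changes it by $O(t^{-c})$, with conditional mean $O(t^{-c}\rho_t)$. Choose $\beta>0$ with $\E e^{\beta-2\tau\zeta}<1$. Because $\pi_j\ge t^{-c}/C$, the process
\[ \exp[-2\tau Z(s)+\beta\{N_j(s)-N_j(t)\}] \]
is a supermartingale in the window. So an error occurring at or after the $l$th further play of $j$ has conditional probability at most $e^{-2\tau Z(t)-\beta l}$. The same bound holds for the event that $Z(t)+V_k\le0$ for some $k\ge l$. Taking $l=0$ and using \eqref{eq:growth}, we see that values $Z(t)>y$ contribute only $O(e^{-\tau y/2})$ to $q(t)/p(t)$.

For fixed $l$, with conditional probability $1-o(1)$, the next $l$ plays of $j$ occur within $t^c\ln t$ iterations. By Doob's inequality, the plays of $i$ in those iterations move $Z$ by $o(\eta_t)$ in probability, uniformly over that period. Suppose that $Z(t)=z$ is farther than $\eta_t$ from the finitely many possible values of $-V_0,\dots,-V_l$. Then
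\[ \psi_t=\prob\{M\ge z\}+O(e^{-\beta l})+o(1). \]
The excluded values have $\nu_t$-measure $o(1)$ by \eqref{eq:atom}. Letting $t$, then $l$, then $y$ tend to infinity, we obtain
\[ \frac{q(t)}{p(t)}=\sum\int_{(-\infty,Y]}\prob\{M\ge z\}\,\nu_t(dz)+o(1)=\sum\E F_t(M\wedge Y)+o(1), \]
where the sums are over active scenarios. By \eqref{eq:growth}, \eqref{eq:profile} and dominated convergence, this equals $\Gamma\sum F_t(0)+o(1)$. Finally, $\sum F_t(0)\to1$ by Lemma~\ref{lem:structure} and \eqref{eq:atom} at $z=0$.
\end{proof}

\subsection{The case $\theta<e^{-1/2}$}

Here $c>1/2$. Fix an active scenario, write $\Q=\Q_{d_i}$, and let $\sigma$ be the first time at which $j$ leads. Put $B_t=B_t(d_i)$ and $D_t=B_t\,t^{-3(1-c)/2}=B_tn^{-3/2}$. These two sequences are the same for both scenarios when both are active.

\begin{lemma}
\label{lem:first}
Uniformly for $t\le s\le2t$, $\Q\{\sigma=s\}\lesssim t^{-c}n^{-3/2}$. Furthermore,
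\[ \E_{d_i}\{e^{-\kappa^\star R(t)};\ \sigma\le t\}\lesssim t^{1/2-c}n^{-3/2}. \]
\end{lemma}

\begin{proof}
We freely discard events whose $\Q$-probability is smaller than every power of $t$. For the second claim we may assume that $R(t)\le\ln^2t$. By \eqref{eq:pi}, a lead of $j$ at time $u\le t$ contributes at least
\begin{equation}
\label{eq:cost}
C^{-1}u^{c-1}t^{-c}(t-u)\ge(t-u)/(Ct)
\end{equation}
to $R(t)$. The left side shows that, for both claims, only values $\sigma=s$ with $t\lesssim s\le2t$ matter.

\emph{Step 1: reaching the first lead.} Let $s_0=\lceil(\ln t)^{2/(1-c)}\rceil$. By \eqref{eq:settle} in Appendix~\ref{S:structure}, we may assume that no action $k\ge3$ leads in $[s_0,2t]$. Condition on $\A_{s_0}$. Up to time $\sigma$ the actions then agree with those of the process forced after $s_0$. In that process the actions are independent of one another and of the tapes, and $\omega_u\le\pi_k(u)\lesssim u^{-c}$ for $k\ne i$. By Chernoff bounds we may assume the following up to time $2t$:
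\begin{itemize}
\item in the forced process, $u-N_i(u)\lesssim u^{1-c}$ for all $u$, and $j$ is played at least once in every $t^c\ln^2t$ iterations;
\item for all $h$, every block of $h$ rewards on the tape of $i$ has sum within $\sqrt h\ln t$ of $hd_i$.
\end{itemize}
Since $c>1/2$, these give $N_j(u)|\dhat_i(u)-d_i|\lesssim1$ for $u\le\sigma$. Thus $\sigma=s$ forces the centered walk $S_j-d_iN_j$ to stay below a fixed level $H\lesssim1$ and to end above $-H$. After $s_0$ this walk makes $\gtrsim n$ steps, starting from a point of size at most $s_0$. Given the actions, this requirement involves only the tape of $j$. By Lemma~\ref{lem:ballot} it has probability $\lesssim n^{-3/2}$.

Condition also on that tape, and put $z=\dhat_j(s)$ and $U(u)=S_i(u)-zN_i(u)$. On $\{\sigma=s\}$ we have $U(s)\le0$, and the action played at time $s$ is either $j$ (type I) or $i$ (type II). Action $j$ is played with probability $\lesssim t^{-c}$, and $S_i(s)$ has point probabilities $\lesssim t^{-1/2}$. Hence, for $y\ge1$,
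\begin{equation}
\label{eq:I}
\Q\{\sigma=s,\text{ I}\}\lesssim t^{-c}n^{-3/2},\qquad \Q\{\sigma=s,\text{ I},\ U(s)\ge-y\}\lesssim yt^{-1/2-c}n^{-3/2}.
\end{equation}

In type II, $U(s)\in[-1,0]$ and so $|z-d_i|\lesssim t^{-1/2}$. Let $h\lesssim t^c$ be the length of the run of plays of $i$ ending at $s$. Then $U(s)-U(s-k)\le0$ for $k\le h$, which has probability $O(h^{-1/2})$ by Lemma~\ref{lem:ballot}. Given the rewards in this run, the earlier rewards put $U(s)$ in $[-1,0]$ with probability $\lesssim t^{-1/2}$. In the forced process $h\le k$ has probability $\lesssim kt^{-c}$, so $h^{-1/2}$ has mean $\lesssim t^{-c/2}$. Therefore
\begin{equation}
\label{eq:II}
\Q\{\sigma=s,\text{ II}\}\lesssim t^{-(1+c)/2}n^{-3/2}.
\end{equation}
As $c<1$, \eqref{eq:I} and \eqref{eq:II} prove the first claim.

\emph{Step 2: keeping the lead short.} Let $v=t-s\ge0$. By Step 1, the values $v\le\sqrt t\ln^2t$ contribute $\lesssim t^{1/2-c}n^{-3/2}$ to the second claim. For larger $v$, \eqref{eq:cost} shows that $j$ leads at fewer than $\ell=\lceil Ct\ln^2t/v\rceil\le v/2$ of the times in $[s,s+v/2]$. We have $(d_i-z)^+\lesssim t^{-1/2}$ in both types. By the block condition, there is $y\lesssim\sqrt\ell$ such that, over any $\ell$ or fewer plays of $i$, $U$ rises by less than $y-1$, and in type II also falls by less than $y-1$.

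In type I, therefore, either $U(s)\ge-y$ or $j$ is played again within $\ell$ iterations. The latter has conditional probability $\lesssim\ell(t^{-c}+\ell/t)$. By \eqref{eq:I}, the contribution is
\begin{equation}
\label{eq:sumI}
\lesssim t^{-c}n^{-3/2}\bigl(v^{-1/2}+t^{1-c}/v+t/v^2\bigr).
\end{equation}

In type II, the monotonicity of $\pi_j/\omega$ and the bound on $R(t)$ give $\pi_j(u)-\omega_u\lesssim1/v$ for $s\le u\le s+v/2$. So in this period the chance of not playing $i$ is at most some deterministic $p_0\lesssim t^{-c}+1/v$. Generate the actions from independent uniform variables, playing $i$ whenever the variable exceeds that chance. Let $h$ now be the number of consecutive variables after time $s$ that exceed $p_0$, capped at $\lfloor\min(v/2,t^c)\rfloor$. It is independent of the past and of the tapes, and $(1+h)^{-1/2}$ has mean $\lesssim(t^{-c}+1/v)^{1/2}$.

On the event under consideration, these $h$ iterations are all plays of $i$. During them $U$ cannot fall below $-y$, since it would then have been negative for $\ell$ consecutive iterations. By Lemma~\ref{lem:ballot}, this has conditional probability $\lesssim\{\ell(t^{-c}+1/v)\}^{1/2}$. By \eqref{eq:II}, the contribution is
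\begin{equation}
\label{eq:sumII}
\lesssim n^{-3/2}\bigl(t^{-c}v^{-1/2}+t^{-c/2}/v\bigr).
\end{equation}
Since $1/2<c<1$, the sums of \eqref{eq:sumI} and \eqref{eq:sumII} over $\sqrt t\le v\le t$ are both $\lesssim t^{1/2-c}n^{-3/2}$.
\end{proof}

We also need matching lower bounds.

\begin{lemma}
\label{lem:match}
If $(2,1)$ is active, then $p(t)\ge D_t/C$. If $(1,2)$ is active, then $p(t)\ge t^{1/2-c}D_t/C$ and $q(t)\ge D_t/C$.
\end{lemma}

\begin{proof}
In the forced process under $\Q$, consider the conditions
\begin{equation}
\label{eq:E}
\dhat_i(s)>0,\qquad \dhat_i(s)>\max_{k\ge3}\dhat_k(s),\qquad N_j(s)\{d_i-\dhat_i(s)\}<d_i.
\end{equation}
Almost surely they hold for all large $s$, by the law of the iterated logarithm and the bound $N_j(s)=O(s^{1-c})$. So with positive probability they hold for all $s\ge s_1$, for some fixed $s_1$. Now change the initial estimate and first $s_1$ rewards of $i$ to 1, and those of the actions $k\ge3$ to 0. This finite modification shows that, with positive probability, \eqref{eq:E} holds for all $s$.

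The conditions \eqref{eq:E} do not involve the tape of $j$. If they hold up to time $u$, and that tape is low for $N_j(u)$ plays with $x=d_i$, then $i$ leads up to time $u$. Let $A_u$ be any event determined by the actions and by the rewards of actions other than $j$ up to time $u$, whose probability in the forced process under $\Q$ tends to 1. In \eqref{eq:low}, the factor $e^{-N_j(u)K(d_i,d_j)}$ converts the law of the forced actions into $B_u$ times their law under $\Q$. Hence
\begin{equation}
\label{eq:never}
\prob\{i\text{ leads up to }u,\ \text{the tape of $j$ is low for $N_j(u)$ plays},\ A_u\}\ge D_u/C.
\end{equation}
For $i=2$, take $u=t$.

For $i=1$, take $u=t-\lceil t^c\rceil$ and $k_0=\lceil3/(1-d_1)\rceil$. Put
\[ z_k=\frac{\lfloor\{N_2(u)-1\}d_1\rfloor+k}{N_2(u)+k},\qquad 0\le k\le k_0. \]
On the event in \eqref{eq:never}, this is the estimate of action 2 after $k$ further rewarded plays. Let $A_u$ require that $1\le N_2(u)\le Cn$, $N_1(u)\ge t/2$, $|\dhat_1(u)-d_1|\le\rho_t$, and $|\dhat_1(u)-z_k|>t^{c/2-1}\ln t$ for every $k\le k_0$. Given the actions, the last condition fails with probability $O(t^{(c-1)/2}\ln t)$, so \eqref{eq:never} applies. We have $z_0<\dhat_1(u)$ and $z_{k_0}\ge d_1+1/(Cn)>\dhat_1(u)$. Let $k\ge1$ be least with $z_k>\dhat_1(u)$.

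With conditional probability $1-o(1)$, the next $\lceil3t^c\rceil$ rewards of action 1 keep its estimate within $t^{c/2-1}\ln t$ of $\dhat_1(u)$. With probability at least $1/C$, the next $k$ plays of action 2 are rewarded. Condition on such tapes. Until its $k$th further play, action 2 does not lead and $\pi_2=\omega$. From that play until its next one, $\dhat_2>\dhat_1$, so there is an error.

With probability at least $1/C$, the $k$th play falls in $(t,t+t^c]$. With probability at least $t^{1/2-c}/C$, it falls in $(t-\sqrt t,t]$. In the latter case $\pi_2\le C/\sqrt t$ up to time $t$, so with probability at least $1/C$ there is no further play by then. Since $D_u\ge D_t$, both bounds follow.
\end{proof}

\begin{proof}[Proof of the rest of Theorem~\ref{thm:main}]
Let $L$ be the first error time at or after $t$. By Lemma~\ref{lem:structure}, outside a negligible event, $L\le2t$ and $\GG_L$ holds for an active scenario. Then $m(L)=2$ and $Z(L)\le0$. On $\GG_L$ we have $N_j|\dhat_i-d_i|=o(1)$, so \eqref{eq:LR} with $x=d_i$ bounds the likelihood ratio at time $L$ by $2B_Le^{-\kappa^\star R(L)}$. Lemma~\ref{lem:first} gives
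\begin{equation}
\label{eq:early}
\prob\{L\le2t,\ \GG_L,\ \sigma\le t\}\lesssim t^{1/2-c}D_t.
\end{equation}

In scenario $(2,1)$, $L>t$ implies $m(t)=1$ and hence $\sigma\le t$. This scenario therefore contributes $\lesssim t^{1/2-c}D_t$ to $q(t)-p(t)$. With Lemma~\ref{lem:match}, this proves (b).

In scenario $(1,2)$, $L=t$ implies $\sigma\le t$, so the contribution to $p(t)$ is $\lesssim t^{1/2-c}D_t$. If $\sigma>t$, then $L=\sigma$. The contribution to $q(t)$ is thus at most \eqref{eq:early} plus
\[ 2\sum_{t<s\le2t}B_s\,\Q\{\sigma=s\}\lesssim D_t\,t^{-c}\sum_{k\ge1}e^{-kt^{-c}/C}\lesssim D_t. \]
When $d_1+d_2>1$, Lemma~\ref{lem:match} shows that both bounds are sharp up to powers of $\ln t$. This proves (c), including the statement about the supremum, because $D_t$ is decreasing. When $d_1+d_2=1$, the same bounds give $q(t)-p(t)\lesssim D_t+o(p(t))$ and $p(t)\ge D_t/C$.
\end{proof}

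\section{Discussion}

The objection of \citet{mt} is more than a matter of rigor. When $\theta<e^{-1/2}$ and $d_1+d_2>1$, checking the leader at a fixed late time understates the risk of a later error by a power of $t$. When $\theta>e^{-1/2}$, doubling the fixed-time error probability is eventually enough in every environment considered here. The limiting ratio in that range depends only on $d_1$ and $d_2$.

The theorem does not cover the critical value $\theta=e^{-1/2}$, where the reaction time and the waiting time for the starved action have the same order. We have also assumed that the second-best action is unique, and have not tried to remove the logarithmic factors. All statements are asymptotic, and the time at which they become accurate depends on the unknown reward probabilities.

\appendix

\section{Proofs of Lemmas \ref{lem:gamma} and \ref{lem:ballot}}
\label{S:walks}

For Lemma~\ref{lem:gamma}, note that $b<1/2$ and $\tau=\logit a-\logit b$. With $\varphi(s)=be^{s(1-b)}+(1-b)e^{-sb}$, we have $\E e^{-\beta\zeta}=\varphi(\tau-\beta)/\varphi(\tau)$. Since $\sinh(u)/u$ increases for $u>0$,
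\[ \varphi(\tau)-\varphi(-\tau)=2b\sinh\{\tau(1-b)\}-2(1-b)\sinh(\tau b)>0. \]
So $\E e^{-2\tau\zeta}<1$, and the positive root $\gamma$ of $\E e^{-\gamma\zeta}=1$ exceeds $2\tau$. Optional stopping gives the Lundberg bounds $e^{-\gamma(y+1)}\le\prob\{M>y\}\le e^{-\gamma y}$ for $y\ge0$. Integrating,
\[ 1+\frac{\tau e^{-\gamma}}{\gamma-\tau}\le\Gamma\le1+\frac{\tau}{\gamma-\tau}<2. \]
As $d_1\downarrow d_2$ we have $\tau\to0$. The equation $\varphi(\tau-\gamma)=\varphi(\tau)$ and the expansion $\varphi(s)=1+b(1-b)s^2/2+O(s^3)$ then give $\gamma/\tau\to2$, so $\Gamma\to2$.

For Lemma~\ref{lem:ballot}, we may assume that $y+1\le\sqrt h$. Stop $u_k=y+1-U_k$ when it leaves $[1,\sqrt h]$, and let $f(u)=u(4\sqrt h-u)$. Before stopping, the drift of $f(u_k)$ is at most $4\sqrt h\,|z-d|-d(1-d)\le-d(1-d)/2$. So the stopped process $f(u_k)+kd(1-d)/2$ is a nonnegative supermartingale, starting below $8y\sqrt h$. If $\max_{k\le h}U_k\le y$, it reaches $hd(1-d)/2$ by time $h$. This proves the first bound.

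For the second, cut the walk into thirds. The first third stays below $y$. In the last third, $U_{h-k}-U_h\le2y$ for all $k$. Given these two pieces, the sum of the middle steps must lie in an interval of length $2y$. Each of the three requirements has probability $O(y/\sqrt h)$.

\section{Proof of Lemma \ref{lem:structure}}
\label{S:structure}

\emph{Part (a).} There are $O(t^2)$ possible values $x$ of $\dhat_i(t)$. On $\{\dhat_i(t)=x\}$, the middle product in \eqref{eq:LR} equals $\exp\{|\logit d_j-\logit x|\,Z(t)\}$. Thus, for $y\ge0$ and $A\in\A_t$,
\begin{equation}
\label{eq:tilt}
\prob\{\dhat_i(t)=x,\ Z(t)\le y,\ A\}\le e^{Cy}B_t(x)\,\E_x\{e^{-N_i(t)K(x,d_i)-R(t)/C};A\}.
\end{equation}
Also $\ln B_t(x)\le\ln G_t(d_i)+Cn|x-d_i|$. On $\CC_t$ with $y=t^{1-2c}$, Lemma~\ref{lem:lower} therefore bounds the factor before the expectation by $p(t)\,t^C\exp(Cnt^{-c/5})$.

Under $\Q_x$, action $k$ is drawn with probability between $\pi_k/C$ and $C\pi_k$. Apply Chernoff bounds to the numbers of plays and to the tapes. For any large $s_0$, they show that
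\begin{equation}
\label{eq:settle}
\min_kN_k(s)\ge s^{1-c}/C_0,\qquad \max_{k\ge3}\dhat_k(s)\le\frac{d_2+d_3}2<\dhat_i(s)\qquad(s_0\le s\le2t),
\end{equation}
except with $\Q_x$-probability $Ct\exp(-s_0^{1-c}/C)$.

Take $s_0=\lceil t^{1-c/6}\rceil$. Then $s_0^{1-c}$ has larger order than both $nt^{-c/5}$ and $t\rho_t^2$. In \eqref{eq:tilt} we may therefore assume \eqref{eq:settle}, and likewise that $R(t)\le n$. Now $\pi_k(s)\le\omega_s/\omega_{s_0}$ for $k\ge3$, so
\[ \sum_{s<t}\pi_k(s)\le Ct^{1-c^2/6}\quad(k\ge3),\qquad \sum_{s<t}\pi_j(s)\le Cn. \]
Outside a further event of $\Q_x$-probability $Ce^{-n/C}$, these give $N_j(t)\le C_0n$ and $N_i(t)\ge t-t^{1-g}$. They also give $\pi_i(t)=1-o(1)$, because sampling probabilities move by $O(1/t)$ per step in $[t/2,t]$.

It remains to exclude $|x-d_i|>\rho_t$. Since $K(x,d_i)\ge2(x-d_i)^2$,
\begin{equation}
\label{eq:quad}
\ln B_t(x)-\tfrac t2K(x,d_i)\le\ln G_t(d_i)+Cn|x-d_i|-t(x-d_i)^2.
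\end{equation}
We have $n=o(t\rho_t)$ and $t^{1-2c}=o(t\rho_t^2)$. So on $\{N_i(t)\ge t/2\}$ each such $x$ contributes at most $t^Cp(t)e^{-t\rho_t^2/2}$ to \eqref{eq:tilt}. As $t\rho_t^2\ge\ln^2t$, this proves (a).

\emph{Part (b).} Put $\alpha=t^{-g}$. On $\GG_t$ we have $N_i(t)\ge(1-\alpha)t$, and so
\[ \ln B_t(x)-N_i(t)K(x,d_i)\le(1-2\alpha)\ln G_t(x)+2\alpha\{\ln B_t(x)-\tfrac t2K(x,d_i)\}. \]
By \eqref{eq:quad}, this is at most $\ln\sup_xG_t(x)+Ct^{1-2c-g}$. Summing \eqref{eq:tilt} over $x$ proves (b) with $\sup_xG_t(x)$ in place of $p(t)$. Lemma~\ref{lem:lower} then gives (b) as stated.

\emph{Locating an error.} We claim that, except with probability $p(t)e^{-n/C}$, an error at time $t$ implies $\CC_t$ and $Z(t)\le0$ for an active scenario. By Lemma~\ref{lem:lower}, $\ln p(t)\ge-\{\kappa^\star+o(1)\}\Omega_t$.

For distinct actions $k$, fix times $s_k$ and levels $x_k$. The probability that every $\dhat_k(s_k)$ is at or beyond $x_k$, as seen from $d_k$, is at most
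\begin{equation}
\label{eq:joint}
\E\exp\Bigl[\sum_k(\logit x_k-\logit d_k)\{S_k(s_k)-x_kN_k(s_k)\}\Bigr]\le\exp\Bigl\{-\sum_k\kappa(x_k,d_k)\Omega_{s_k}\Bigr\}.
\end{equation}
The inequality follows by conditioning one iteration at a time and using $\pi_k\ge\omega$.

By Hoeffding's inequality we may assume that, for all $h\le t$, the first $h$ rewards on each tape have mean within $C\sqrt{n/h}$ of their expectation. Let $v=\lfloor t^{1-c/4}\rfloor$. Some action $k^\star$ leads at least $v/r$ times in $(t-v,t]$; let $s$ be the last such time. By \eqref{eq:pi}, $\sum_{u<s}\pi_{k^\star}(u)\ge v^2/(Ct)$. Hence $N_{k^\star}(s)\ge t^{1-c/2}/C$, except with probability $Ct\exp(-t^{1-c/2}/C)$. It follows that $|\dhat_{k^\star}-d_{k^\star}|\le t^{-c/5}$ on $[s,t]$.

Now apply \eqref{eq:joint}, with a union bound over $s$, and note that $\Omega_s\sim\Omega_t$. Each of the following has probability at most $\exp[-\{\kappa'-o(1)\}\Omega_t]$ with $\kappa'>\kappa^\star$:
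\begin{itemize}
\item $k^\star\ge3$, which forces $\dhat_1(s)\le d_3+o(1)$; here $\kappa'=\kappa(d_3,d_1)$.
\item $k^\star=2$ and $m(t)=k\ge3$, which forces $\dhat_1(s)\le d_2+o(1)$ and $\dhat_k(t)\ge d_2-o(1)$; here $\kappa'=\kappa(d_2,d_1)+\kappa(d_2,d_k)$.
\item $k^\star=1$ and $m(t)=k\ge3$, which forces $\dhat_k(t)\ge d_1-o(1)$; here $\kappa'=\kappa(d_1,d_k)$.
\item $m(t)=2$ and $k^\star=i$ for an inactive scenario $(i,j)$; here $\kappa'=\kappa(d_i,d_j)$.
\end{itemize}
This proves the claim.

\emph{Part (c) and the last assertion.} By the claim and (a), an error at time $s$ implies $\GG_s$ and $Z(s)\le0$ for an active scenario, except with probability $3p(s)e^{-s\rho_s^2/3}$. The proof of (b) then gives $p(s)\le e^{C\Delta_s}\sup G_s(x)$, the supremum being over $x$ and active scenarios. Since
\[ G_s(x)\le G_t(x)e^{-(\Omega_s-\Omega_t)/C}\le t^Cp(t)e^{-(\Omega_s-\Omega_t)/C}, \]
part (c) follows. Finally, $\Delta_s=o(s\rho_s^2)$, so (c) shows that $\sum_{s\ge t}p(s)e^{-s\rho_s^2/3}$ is negligible. This proves the last assertion.

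\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman}
Freedman, D. (1973). Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.} 1, 910--925.
\end{thebibliography}

\end{document}
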